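# Biomanufacturing Harvest Optimization with Narrow Trees: The Limits of Sparse Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decision to harvest a fermentation batch weighs protein yield against the risk of batch failure. Wang, Xie, Martagan, Akcay and van Ravenstein model this decision as a Bayesian stopping problem. They solve it by sparse sampling, a look-ahead tree with $K$ simulated successors per node. They use $K=10$, whereas known guarantees need $K$ to grow polynomially with the horizon. We determine how far these guarantees can be improved, measuring performance under the model that the tree simulates.

Suppose successful harvests differ in value by at most $B$, and a failure costs $F$ relative to the best harvest. Then the regret is $O(\sqrt{BF/K}+F/K)$, for every horizon and every amount of data. Examples in the fermentation model match this bound when there is no discounting and operating and purification costs are moderate.

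We then let measurements become frequent, with known Gaussian growth laws. For a Lipschitz reward with no forced early harvest, a binary tree is asymptotically optimal. With the failure threshold and case-study parameters of Wang et al., no fixed width is: the limiting regret is at least of order $1/(K\sqrt{\ln K})$.

Finally, independence of the horizon does not extend to control. For Markov decision processes with $A\ge2$ actions, $\bar T\ge2$ epochs and nonnegative costs totalling at most one, the worst-case regret of sparse sampling is $\Theta(\min\{1,\sqrt{\bar T\ln A/K}\})$.

## 1. Introduction

During fermentation, a target protein and unwanted impurities accumulate together at random rates. A late harvest gives more protein, but the batch is lost if the impurities reach a regulatory limit. When few batches have been run, the growth laws must also be learned during production.

Wang et al. [1] formulate this problem as a Markov decision process (MDP) whose state includes the posterior distribution. At each epoch, their algorithm simulates $K$ successors of the current state, then $K$ successors of each of these, and so on. It solves the resulting tree, executes the first decision, and discards the tree. The same algorithm produces their perfect-information benchmark. We call $K$ the *width*.

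### 1.1 The Width Problem: Trade-offs and Challenges

The tree can have $K^{\bar T}$ leaves over $\bar T$ epochs, so the width must be small. The choice $K=10$ in [1] is supported by experiments. The guarantee cited there [2] requires a width polynomial in the horizon, and there are two reasons to expect such a dependence. Maximizing noisy estimates creates bias at every level of the tree. Replanning also gives a new chance of error at every epoch. This raises the first question: *(1) Must the width grow with the horizon?*

A narrow tree can also miss a rare failure altogether. Hence the second question: *(2) What is the best possible guarantee in terms of the failure penalty, and does more historical data improve it?*

A manufacturer may want to measure more often, as considered in [1, Appendix C.2], or to control inputs such as the feed rate. This leads to two more questions: *(3) Does a fixed width become optimal as measurements become frequent? (4) What changes when there is more than one way to continue?*

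### 1.2 Contributions

We first prove an exact identity. The bias of the tree plus the regret of the executed policy equals the expected simulation error at one epoch, the epoch of harvest. It gives a guarantee with no dependence on the horizon. For any undiscounted stopping problem with rewards in $[0,1]$ and no operating cost, bias plus regret is at most $1/\sqrt{K-1}$.

We then give three lower bounds.

- In the undiscounted fermentation model with moderate costs, the order $\sqrt{BF/K}+F/K$ cannot be improved, whatever the amount of data.
- In the case study of [1] with known growth laws, frequent measurement leaves a positive regret at every fixed width. This contrasts with Lipschitz rewards without forced early harvest, for which we show that $K=2$ suffices.
- With two continuing actions, a fixed accuracy can require a width linear in the horizon. A matching upper bound determines the worst-case regret of sparse sampling in finite-horizon MDPs with known, bounded costs.

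These lower bounds concern sparse sampling. They do not apply to every algorithm, and the tree remains exponentially large in the horizon.

## 2. Literature Review

Our work relates to two streams of research: (1) sparse sampling in MDPs, and (2) simulation methods for optimal stopping.

Sparse sampling is due to Kearns, Mansour and Ng [2]. The closest finite-horizon guarantee we know is that of Jonsson et al. [3, Lemma 1]. It assumes $H$ epochs, rewards in $[0,1]$ per epoch, $A$ actions and at most $b$ outcomes per transition. Width $O(H^5\epsilon^{-2}\ln(bA/\delta))$ then gives an $\epsilon$-optimal first action with probability $1-\delta$. In this normalization, we show that the width needed for small expected regret $\epsilon$ of the whole policy is $\Theta(H^3\epsilon^{-2}\ln A)$, with no restriction on $b$.

We sum conditional variances along a trajectory. Azar, Munos and Kappen [4] used this idea to obtain cubic horizon dependence in finite MDPs. Selection bias among noisy estimates is known as the optimizer's curse [5], and our bound on it for several actions is of the type in [6].

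For stopping problems, the tree value is the high estimator of Broadie and Glasserman [7], who proved that it is biased upward and consistent as $K\to\infty$. Whitehead, Reesor and Davison [8] correct its bias using large-sample theory. Zhou et al. [9] point out that its error propagation is hard to quantify, and construct an unbiased alternative.

Chen and Goldberg [10] give a different algorithm that runs in time polynomial in the horizon at fixed accuracy. They note that standard conversions of value estimates into policies need errors that shrink with the horizon. We do not compete with their running time. We analyze the unmodified tree and its replanning policy, for which we know of no earlier horizon-free guarantee or matching lower bound.

## 3. Model

Section 3.1 recalls the model of [1]. Section 3.2 defines the algorithm and its performance measures.

### 3.1 Fermentation and the Markov Decision Process

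**States.** A state $x=(t,p,i,\mathcal I)$ consists of the epoch $t\le\bar T$, the protein level $p\in(0,\bar P]$, the impurity level $i\in(0,\bar I]$ and the knowledge state $\mathcal I$. It is *forced* if $t=\bar T$, $p=\bar P$ or $i=\bar I$, and *free* otherwise. A batch in a forced state must be harvested. The initial state $x_0$ is free.

**Transitions.** If the batch continues, the levels become $\min\{pe^{G_p},\bar P\}$ and $\min\{ie^{G_i},\bar I\}$, where the growth rates $G_p,G_i$ are independent given the state.

Under perfect information, the growth rates have known normal laws. Under model risk, each has knowledge parameters $(\alpha,\nu,\lambda,\beta)$ with $\nu,\lambda,\beta>0$. It then follows a Student law with $2\lambda$ degrees of freedom, location $\alpha$ and squared scale $\beta(1+\nu)/(\nu\lambda)$. An observation $G$ updates the parameters to
$$\Big(\alpha+\frac{G-\alpha}{\nu+1},\ \nu+1,\ \lambda+\frac12,\ \beta+\frac{\nu(G-\alpha)^2}{2(\nu+1)}\Big).$$
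Thus $\nu$ and $\lambda$ record the amount of data. We write $\mathcal P$ for the transition kernel.

**Rewards.** Continuing costs $c_u\ge0$, and the discount factor is $\gamma\in(0,1]$. Harvesting earns
$$R(x)=\begin{cases}c_0+c_1p-c_2i,& i<\bar I,\\ -r_f,& i=\bar I,\end{cases}$$
where $c_0\ge0$, $c_1,c_2>0$ and $r_f>c_2\bar I$. The two scales in our results are
$$B=c_1\bar P+c_2\bar I,\qquad F=c_0+c_1\bar P+r_f>B.$$

**Objective.** Let $V(x)$ be the optimal expected discounted reward under $\mathcal P$. Under model risk, this is the Bayesian objective of [1].

### 3.2 Sparse Sampling

Fix $K\ge2$. At a forced state, set $\hat V(x)=R(x)$. At a free state, draw independent successors $x^1,\dots,x^K$ from $\mathcal P$, evaluate them with independent subtrees, and set
$$\hat Q(x)=-c_u+\frac\gamma K\sum_{k=1}^K\hat V(x^k),\qquad \hat V(x)=\max\{R(x),\hat Q(x)\}.$$

At each free state $x_t$ of the real batch, the policy computes a fresh estimate $\hat Q_t$. It harvests if $R(x_t)\ge\hat Q_t$. Real transitions follow $\mathcal P$ and are drawn independently of the trees. This is the procedure of [1, Algorithms 1 and 2].

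Let $T$ be the harvest epoch and $\rho(x)$ the expected reward of this policy. Define
$$\mathrm{Bias}=\mathrm E\hat V(x_0)-V(x_0),\qquad \mathrm{Reg}=V(x_0)-\rho(x_0).$$
Both are nonnegative, the first by Jensen's inequality and backward induction. These definitions apply to any finite-horizon Markov stopping problem.

## 4. Analysis

Section 4.1 gives the horizon-free guarantee, and Section 4.2 shows that it is sharp. Section 4.3 treats frequent measurements, and Section 4.4 treats additional actions. Proofs are in Appendix B.

### 4.1 A Guarantee for Every Horizon

Write $\bar Q(x)=\mathrm E\hat Q(x)$.

**Proposition 1.** *In any finite-horizon Markov stopping problem with integrable rewards,*
$$\mathrm{Bias}+\mathrm{Reg}=\mathrm E\big[\gamma^T\big(\bar Q(x_T)-\hat Q_T\big)\,;\ x_T\text{ is free}\big].$$

The right side involves only the estimate that triggered the harvest. It compares that estimate with its own mean, so we can bound it without knowing $V$.

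**Proposition 2.** *(i) Let $\bar F=\max\{F,2B\}$. In the fermentation model, for every horizon, discount factor and initial state,*
$$\mathrm{Bias}+\mathrm{Reg}\le\sqrt{\frac{B\bar F}{K-1}}+\frac{\bar F}{K-1}.$$

*(ii) In any finite-horizon Markov stopping problem with $R\in[0,1]$, $c_u=0$ and $\gamma=1$,*
$$\mathrm{Bias}+\mathrm{Reg}\le\frac1{\sqrt{K-1}}.$$

Two quantities stay bounded however long the batch runs. The probabilities of harvesting at the different epochs sum to at most one. The variances of the estimates also have a bounded expected sum, because averaging divides variance by $K$ and comparison with a known reward cannot increase it. The proof combines these two facts.

### 4.2 A Matching Lower Bound

Let $B'=c_1\bar P-c_u$ and $F'=F-c_2\bar I$.

**Proposition 3.** *Suppose $\gamma=1$ and $B'>0$. Fix the costs, the limits $\bar P,\bar I$ and any horizon $\bar T\ge1$. Fix also any values of $\nu,\lambda$ for the two growth rates, or assume perfect information. Then*
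$$\sup\mathrm{Reg}\ \ge\ \max\Big\{\frac1{40}\sqrt{\frac{B'F'}K},\ \frac{F'}{4K}\Big\},$$
*where the supremum is over the initial levels and the locations and scales of the growth laws.*

Call the costs *moderate* if $c_u$ and $c_2\bar I$ are both at most $c_1\bar P/2$. Then $B'\ge B/3$ and $F'\ge F/2$, while $\bar F\le2F$ always holds. With moderate costs and no discounting, the worst-case regret is therefore
$$\Theta\big(\sqrt{BF/K}+F/K\big),$$
with absolute constants. The width needed for regret $\epsilon\le B$ is $\Theta(BF/\epsilon^2)$, which is linear in the failure penalty.

The examples behind Proposition 3 end after one period with high probability. So, up to a constant factor, a long sequence of harvest decisions is no harder for the tree than a single decision.

### 4.3 Frequent Measurements

We now assume perfect information and $\gamma=1$, and divide a fixed duration into $\bar T=N$ periods. The growth rates per period are $\mathcal N(\mu_p/N,\sigma_p^2/N)$ and $\mathcal N(\mu_i/N,\sigma_i^2/N)$, with $\sigma_p,\sigma_i>0$. The operating cost per period is $c_{\rm op}/N$.

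#### 4.3.1 Lipschitz Rewards

**Proposition 4.** *Consider a stopping problem for a walk in $\mathbb R^d$ with independent increments $\mu+\Sigma Z$, where $Z$ is standard normal. Suppose stopping is forced only at epoch $\bar T$, and*
$$|R(t,y+\Sigma\xi)-R(t,y)|\le\eta|\xi|\quad\text{for all }t,y,\xi.$$
*Then*
$$\mathrm{Bias}+\mathrm{Reg}\le\eta\sqrt{\frac{2\ln(\bar T+1)}{K-1}}.$$

For example, leave $p$ and $i$ untruncated, remove failure and forced early harvest, and pay
$$\tilde R=c_0+c_1\min\{p,\bar P\}-c_2\min\{i,\bar I\}.\tag{1}$$
In the coordinates $y=(\ln p,\ln i)$ we have $\eta=O(N^{-1/2})$. A binary tree therefore has bias and regret $O(\sqrt{\ln N/N})$. The same conclusion holds for a Bermudan put in the Black–Scholes model with $N$ equally spaced exercise dates.

#### 4.3.2 Rewards with a Failure Threshold

We return to the reward and forced states of Section 3.1. Away from the limits, expected profit grows at the rate
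$$a(p,i)=c_1(\mu_p+\sigma_p^2/2)\,p-c_2(\mu_i+\sigma_i^2/2)\,i-c_{\rm op}.$$

**Proposition 5.** *In the $N$-period model, suppose $\mu_i\ge0$, $a(p_0,i_0)>0$, and $a(p^*,\bar I)>0$ for some $p^*\in(0,\bar P)$. There is $c_*>0$, independent of $K$ and $r_f$, such that for every $K\ge2$,*
$$\liminf_{N\to\infty}\mathrm{Reg}\ \ge\ c_*\,\frac{F-B}{K\sqrt{\ln K}}.$$

Unlike Proposition 3, this holds for fixed process parameters, and they are not chosen to suit $K$. The tree correctly finds that approaching the impurity limit is profitable. The batch therefore reaches states where the next period fails with probability of order $1/K$. At such a state, all $K$ simulations often miss the failure.

### 4.4 Several Continuing Actions

Consider an undiscounted MDP with $\bar T$ decisions and at most $A$ actions per state. Its costs, including a terminal cost, are known and nonnegative. They total at most one along every trajectory. Sparse sampling draws $K$ independent successors for each action, selects the best estimate, and replans at every epoch. Bias and regret are defined as before, with rewards equal to negative costs.

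**Proposition 6.** *Let $A\ge2$ and $\bar T\ge2$.*

*(i) Every such MDP satisfies $\mathrm{Bias}+\mathrm{Reg}\le4\sqrt{\bar T\ln A/K}$.*

*(ii) For every $K$, some such MDP satisfies $\mathrm{Reg}\ge c\min\{1,\sqrt{\bar T\ln A/K}\}$, where $c>0$ is an absolute constant.*

The example in (ii) is a Gaussian stopping problem, not of fermentation form, in which the continuing action is listed $A$ times. With one copy, Proposition 2(ii) applies. Adding a second, identical copy leaves the decision problem unchanged, but raises the worst-case width requirement by a factor of order $\bar T$.

With rewards in $[0,1]$ per epoch and horizon $H\ge4$, part (i) shows that $K\ge16H^3\epsilon^{-2}\ln A$ gives regret at most $\epsilon$. This order is necessary when $\epsilon/H$ is below an absolute constant. To see this, run the example for $\lceil H/2\rceil$ epochs and pay its final reward in each remaining epoch.

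## 5. Implications for the Case Study

The case study of [1] has harvest reward $10p-i$, with $\bar P=30$, $\bar I=50$, $c_u=2$, $r_f=880$ and $\gamma=1$. These costs are moderate, and they give $B=350$, $F=1180$, $B'=298$ and $F'=1130$.

Table 1 evaluates Propositions 2 and 3. It bounds the worst case over initial levels and growth laws, for any horizon. The constants have not been optimized.

**Table 1.** Bounds on the worst-case regret at the case-study costs.

| Width $K$ | Lower bound | Upper bound |
|---|---|---|
| $10$ | $28$ | $346$ |
| $100$ | $2.8$ | $77$ |
| $10{,}000$ | $0.14$ | $6.6$ |

Proposition 5 applies to the case study's own process. It starts at $(p_0,i_0)=(1.5,2)$, and both growth rates have mean $0.488$ and standard deviation $0.144$ in each of eight periods. Refining the periods as in Section 4.3 gives
$$a(p,i)=8\big[(0.488+0.144^2/2)(10p-i)-2\big].$$
This is positive at $(1.5,2)$ and at $(20,50)$. Hence, under this refinement, sparse sampling with a fixed width does not approach the optimal reward, even with perfect information.

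## 6. Conclusions

In the harvesting model of [1], the width needed by sparse sampling does not grow with the horizon. With moderate costs and no discounting, it grows linearly with the failure penalty in the worst case, and historical data cannot remove this requirement. In the case study, frequent measurement does not replace width either. Once there are two continuing actions, the required width can be linear in the horizon.

We have not proved an upper bound matching Proposition 5. Performance under a fixed true process that differs from the simulated model is also outside our analysis.

## Appendix A. Notation and Standard Tools

| Symbol | Meaning |
|---|---|
| $\hat V,\hat Q,\bar Q$ | tree value, estimated value of continuing, and its mean |
| $s(x)$ | probability that the policy harvests at the free state $x$ |
| $D$ | $\mathrm{Bias}+\mathrm{Reg}=\mathrm E\hat V(x_0)-\rho(x_0)$ |
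| $\varphi,\Phi,\bar\Phi$ | standard normal density, distribution function and upper tail |

Besides elementary probability inequalities and Donsker's theorem, we use three standard results.

- **Gaussian concentration** [11]. If $f$ is $\Lambda$-Lipschitz and $Z$ is a standard normal vector, then $\mathrm Ee^{\theta(f(Z)-\mathrm Ef(Z))}\le e^{\theta^2\Lambda^2/2}$ for all real $\theta$. In particular, $\operatorname{Var}f(Z)\le\Lambda^2$.
- **Harris's inequality** [11]. Two decreasing events in independent real random variables are nonnegatively correlated.
- **Burkholder's inequality** [12], combined with Minkowski's. Martingale differences $d_j$ satisfy $\|\sum_jd_j\|_4^2\le C\sum_j\|d_j\|_4^2$ for an absolute constant $C$.

## Appendix B. Proofs

### Proof of Proposition 1

Let $U=\mathrm E\hat V$. At a free state, put
$$\kappa=\mathrm E\big[(\bar Q-\hat Q)\mathbf 1\{\hat Q\le R\}\big].$$
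Since $\hat Q-\bar Q$ has mean zero, $\kappa$ also equals $\mathrm E[(\hat Q-\bar Q)\mathbf 1\{\hat Q>R\}]$. Using $\bar Q=-c_u+\gamma\mathcal PU$, we get
$$U=sR+(1-s)(-c_u+\gamma\mathcal PU)+\kappa.$$
The real successor is independent of the tree, so
$$\rho=sR+(1-s)(-c_u+\gamma\mathcal P\rho).$$
Hence $U-\rho=\kappa+\gamma(1-s)\mathcal P(U-\rho)$ at free states, and $U=\rho$ at forced states.

Let $J_t$ indicate that the batch reaches epoch $t$ in a free state. Iterating gives
$$D=\mathrm E\sum_t\gamma^tJ_t\,\kappa(x_t).\tag{2}$$
Since $J_t\mathbf 1\{\hat Q_t\le R(x_t)\}=\mathbf 1\{T=t,\ x_t\text{ free}\}$, this is the stated identity. ∎

### Proof of Proposition 2

(i) We first convert rewards to nonnegative costs. Put $M=c_0+c_1\bar P$ and
$$\ell=M-R,\qquad \bar c=c_u+(1-\gamma)M,\qquad \hat W=M-\hat V,\qquad \hat Y=M-\hat Q.$$
At a free state,
$$\hat Y=\bar c+\frac\gamma K\sum_k\hat W(x^k),\qquad\hat W=\min\{\ell,\hat Y\}.$$
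We have $0\le\hat W\le\ell\le F$ everywhere, and $\ell\le B$ at free states. The cost of the policy is
$$L=M-\rho(x_0)=\mathrm E\Big[\sum_{t<T}\gamma^t\bar c+\gamma^T\ell(x_T)\Big].$$

Let $u=\mathrm E\hat W$, $w=\mathrm E\hat W^2$ and $v=\operatorname{Var}\hat Y$. The $K$ subtrees are independent and identically distributed, so at a free state
$$Kv=\gamma^2\mathcal Pw-(\gamma\mathcal Pu)^2.$$
Since $u\le\mathrm E\hat Y=\bar c+\gamma\mathcal Pu$ and $0\le u\le B$,
$$(\gamma\mathcal Pu)^2\ge u^2+2u(\gamma\mathcal Pu-u)\ge u^2-2B\bar c.$$
Moreover, $\hat W$ is a 1-Lipschitz function of $\hat Y$, so $w-u^2\le v$. Together these give
$$(K-1)v\le\gamma\mathcal Pw-w+2B\bar c.$$

Evaluate this at $x_t$, multiply by $\gamma^t\mathbf 1\{t<T\}$, take expectations and sum over $t$. The terms in $w$ telescope. Since $0\le w\le\ell^2\le F\ell$,
$$(K-1)\,\mathrm E\sum_{t<T}\gamma^tv(x_t)\le\mathrm E\Big[\gamma^T\ell(x_T)^2+2B\sum_{t<T}\gamma^t\bar c\Big]\le\bar FL.\tag{3}$$

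Next, $\kappa=\operatorname{Cov}(\hat Y,\mathbf 1\{\hat Y\ge\ell\})\le\sqrt{s(1-s)v}$. Applying Cauchy–Schwarz to (2) gives
$$D^2\le\Big(\mathrm E\sum_t\gamma^tJ_ts(x_t)\Big)\Big(\mathrm E\sum_t\gamma^tJ_t(1-s(x_t))v(x_t)\Big).$$
The first factor is at most one, because the batch is harvested once. The second equals $\mathrm E\sum_{t<T}\gamma^tv(x_t)$.

Put $\theta=\bar F/(K-1)$. Since $L=u(x_0)+D\le B+D$, inequality (3) gives $D^2\le\theta(B+D)$. Therefore $D\le\sqrt{\theta B}+\theta$.

(ii) Take $M=1$, so that $\bar c=0$ and $\ell\le1$. The middle expression in (3) is then at most one, and $D^2\le1/(K-1)$. ∎

### Proof of Proposition 3

We keep the cost notation above, and note that $B'<F'$. Fix $h\in(0,1)$ and $\theta\in(0,B'/F')$ with $K\theta$ not an integer. Choose initial levels such that
$$\ell(x_0)=c_u+c_2\bar I+F'\theta.$$
This is possible because the right side lies in $(0,B)$.

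Give both growth laws scale $\eta$. Give the protein law location $1+\ln(\bar P/p_0)$. Choose the impurity location so that the first period fails with probability exactly $h$.

Let $\eta\to0$. With probability tending to one, the $K$ simulated successors and the real successor all have $p=\bar P$, so they are forced. The cost of a successor that has not failed tends to $c_2\bar I$ in probability. Consequently,
$$\hat Y-\ell(x_0)\ \Longrightarrow\ F'(X/K-\theta),\qquad X\sim\mathrm{Bin}(K,h).$$
Total costs are bounded. So the expected cost of continuing minus the cost of harvesting tends to $F'(h-\theta)$, under any subsequent policy. Hence
$$\mathrm{Reg}\to F'\big[(h-\theta)^+\Pr(X<K\theta)+(\theta-h)^+\Pr(X>K\theta)\big].\tag{4}$$

First take $h=1/(K+1)$ and let $\theta\downarrow0$. Then (4) tends to
$$\frac{F'}K\Big(\frac K{K+1}\Big)^{K+1}\ge\frac{F'}{4K}.$$
If $KB'\le F'$, this proves both bounds.

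Otherwise, take $\theta=B'/(2F')$, perturbed slightly if $K\theta$ is an integer. Then $\theta<1/2<K\theta$. Put $\delta=\frac14\sqrt{\theta/K}\le0.36\,\theta$ and $h_\pm=\theta\pm\delta$. We have $h_+(1-h_+)\ge\theta/4$, so
$$\mathrm{KL}\big(\mathrm{Bin}(K,h_-)\,\|\,\mathrm{Bin}(K,h_+)\big)\le\frac{4K\delta^2}{h_+(1-h_+)}\le1.$$
By Pinsker's inequality,
$$\Pr\nolimits_{h_+}(X<K\theta)+\Pr\nolimits_{h_-}(X>K\theta)\ge1-2^{-1/2}.$$
For one of $h_\pm$, expression (4) is therefore at least
$$\tfrac12(1-2^{-1/2})F'\delta>\tfrac1{40}\sqrt{B'F'/K}.\qquad∎$$

### Proof of Proposition 4

The estimate $\hat Q(x)$ is a function of independent standard normal vectors, one for each non-root node. Change the vector of a node at depth $j$ by $\xi$. This shifts every position in its subtree by $\Sigma\xi$. The value of that node changes by at most $\eta|\xi|$, so $\hat Q(x)$ changes by at most $K^{-j}\eta|\xi|$.

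By Cauchy–Schwarz, $\hat Q(x)$ has Lipschitz constant at most
$$\Lambda=\eta\Big(\sum_{j\ge1}K^jK^{-2j}\Big)^{1/2}=\frac\eta{\sqrt{K-1}}.$$

Continue generating the walk and the trees after the harvest, and let $e_t=\bar Q(x_t)-\hat Q_t$. Proposition 1 and Gaussian concentration give, for every $\theta>0$,
$$D\le\mathrm E\max\{0,e_0,\dots,e_{\bar T-1}\}\le\frac{\ln(\bar T+1)}\theta+\frac{\theta\Lambda^2}2.$$
Optimizing over $\theta$ proves the claim. ∎

### Proof of Proposition 5

Fix $K$ and take $N$ sufficiently large, depending on $K$. The positive constants $c,C$ may change from line to line. They do not depend on $K$, $N$ or $r_f$.

Write $y=(\ln p,\ln i)$, and define $g(y)=c_0+c_1e^{y_1}-c_2e^{y_2}$ on all of $\mathbb R^2$. We couple the real batch, and each branch of a tree, with the untruncated Gaussian walk that has the same increments.

The function $a$ is affine, so it is positive on the segment from $(p_0,i_0)$ to $(p^*,\bar I)$. Let $S_r$ be the closed $r$-neighborhood of the image of this segment in the $y$-plane. Fix $r>0$ such that $a>0$ and $p<\bar P$ on $S_{3r}$.

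Put $\varepsilon=\sigma_i/\sqrt N$ and define $z$ by $\bar\Phi(z)=1/(2K)$. Then $0<z\le\sqrt{2\ln K}$. Define the *margin*
$$m(y)=\frac{\ln\bar I-y_2-\mu_i/N}{\varepsilon}-z.$$
The next period fails with probability $\bar\Phi(z+m)$, and
$$K\bar\Phi(z+m)\le\tfrac12e^{-m^2/2}\qquad(m\ge0).\tag{5}$$
Along the walk, the margins $m_j$ have independent $\mathcal N(-\vartheta,1)$ increments, where $\vartheta=\mu_i/(\sigma_i\sqrt N)\in[0,1]$.

**Step 1: An occupation bound.** Let $\zeta$ be the first time the margin is nonpositive. We claim that, from any positive margin and for any $f\ge0$,
$$\mathrm E\sum_{j<\zeta}f(m_j)\le C\sum_{n\ge0}(n+1)\sup_{(n,n+1]}f.\tag{6}$$

Fix $n$. Define $\chi$ by $\chi(0)=0$ and $\chi'(m)=\min\{1,(n+1-m)^+\}$. This function is concave, nondecreasing and at most $n+1$. For a standard normal $Z$,
$$\mathrm E\chi(m-\vartheta+Z)\le\mathrm E\chi(m+Z)\le\chi(m)-c\,\mathbf 1\{n\le m\le n+1\}.$$
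Here $c>0$ is absolute, by strict Jensen's inequality, compactness and translation in $n$.

The mean overshoot below zero is at most $\mathrm E[Z+1\mid Z>-1]<2$, because the normal law has decreasing mean residual life. Optional stopping at $\zeta\wedge j$, with $j\to\infty$, now bounds the expected number of visits to $(n,n+1]$ by $(n+3)/c$. This proves (6).

**Step 2: Early harvests are unlikely.** We show that at a state with $t\le N/2$, position $y^0\in S_r$ and margin $m>0$,
$$s\le Cm^{-4}.\tag{7}$$

For a tree node at depth $j$ and position $y$, put
$$b=\varepsilon m(y)-\Lambda\big(|y-y^0|^2+j/N\big),\qquad\psi=g(y)+\delta b.$$
We have $\varepsilon m(y)\le C+|y-y^0|$. So we can fix a constant $\Lambda$ such that $b>0$ implies $|y-y^0|<r$ and $j<N/4$. The constant $\delta\in(0,1]$ is chosen below.

Call a node *bad* if one of its children fails or reaches $\bar P$. Call it *active* if $b>0$ at the node and at all its ancestors, and no proper ancestor is bad. An active node $\omega$ is free, lies in $S_{2r}$, and has $0<m_\omega\le C\sqrt N$. By (5),
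$$\Pr(\omega\text{ is bad}\mid y_\omega)\le e^{-m_\omega^2/2}+Ke^{-cN}\le Ce^{-cm_\omega^2}.\tag{8}$$

Using the untruncated positions of its children $\omega1,\dots,\omega K$, define
$$\xi_\omega=\frac1K\sum_k\psi_{\omega k}-\psi_\omega-\frac{c_{\rm op}}N.$$
The expected increment of $g$, less the operating cost, is $a/N+O(N^{-2})$. The expected increment of $b$ is at least $-C/N$. Since $a$ is bounded away from zero on $S_{2r}$, a small constant $\delta$ makes the conditional mean of $\xi_\omega$ nonnegative at all active nodes. Gaussian moment bounds also give $\|\xi_\omega\|_8\le C\varepsilon$, conditionally on $y_\omega$.

Let $e_\omega=\hat V_\omega-\psi_\omega$. There are three cases.

- If $\omega$ is active and not bad, then $e_\omega\ge\hat Q_\omega-\psi_\omega=\xi_\omega+K^{-1}\sum_ke_{\omega k}$.
- If $\omega$ is active and bad, then $\hat V_\omega\ge g(y_\omega)$ gives $e_\omega\ge-\varepsilon m_\omega$.
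- If $\omega$ is an inactive child of a node in the first case, then $e_\omega\ge-\delta b_\omega\ge0$.

Write $|\omega|$ for the depth of $\omega$. If the root is not bad, unrolling these inequalities gives
$$\hat Q-g(y^0)\ge\delta\varepsilon m+\sum_{\omega\text{ active}}K^{-|\omega|}\xi_\omega-\sum_{\omega\text{ active, bad}}K^{-|\omega|}\big(|\xi_\omega|+\varepsilon m_\omega\big).\tag{9}$$

Reveal the tree in breadth-first order. Whether a node is active is known before its children are drawn. The first sum in (9) is therefore at least a sum of martingale differences, obtained by centering each $\xi_\omega$. By Burkholder's inequality, that martingale has $L^4$ norm at most
$$C\varepsilon\Big(\sum_{j\ge0}K^jK^{-2j}\Big)^{1/2}\le C\varepsilon.$$

No active bad node is an ancestor of another, so the weights in the second sum total at most one. By Jensen's inequality, the fourth moment of that sum is at most
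$$\mathrm E\sum_{\omega\text{ active, bad}}K^{-|\omega|}\big(|\xi_\omega|+\varepsilon m_\omega\big)^4\le C\varepsilon^4\,\mathrm E\sum_{j<\zeta}(1+m_j)^4e^{-cm_j^2}\le C\varepsilon^4.$$
The first inequality uses conditional Cauchy–Schwarz, (8), and the fact that each of the $K^j$ branches of length $j$ has the law of the walk. The second uses (6).

A harvest requires $\hat Q\le g(y^0)$. By (8), (9) and Markov's inequality, its probability is at most $Ce^{-cm^2}+Cm^{-4}$. This proves (7).

**Step 3: The batch reaches a bounded margin.** For an integer $n_0\ge1$, let $\tau$ be the first time the walk has margin at most $n_0$.

Brownian motion with drift has full support on continuous paths from its starting point. With positive probability, it stays in the interior of $S_r$ up to time $1/2$ and ends strictly above the impurity limit. By Donsker's theorem, for large $N$,
$$\Pr\big(\tau\le N/2\text{ and }y_t\in S_r\text{ for all }t\le\tau\big)\ge2q,$$
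where $q>0$ does not depend on $K$ or $n_0$.

On this event, no harvest is forced before $\tau$. By (6) and (7), the probability that the event occurs together with a harvest before $\tau$, or with $m_\tau\le0$, is at most
$$C\sum_{n\ge n_0}(n+1)\big(n^{-4}+\bar\Phi(n-1)\big).$$
Fix $n_0$ so that this is at most $q$. Then, with probability at least $q$, the batch reaches a state with $t\le N/2$, $y\in S_r$ and $0<m\le n_0$.

**Step 4: The policy takes a risk of order $1/K$.** At any free state with $y\in S_{2r}$ and $m\ge0$, the policy continues with probability at least $1/10$.

To see this, let $Z_k^p,Z_k^i$ be the standardized growth rates of the children, with averages $\bar Z^p,\bar Z^i$. The probability that a child reaches $\bar P$ tends to zero. If none does and $\max_kZ^i_k<z$, then $\hat V\ge g$ at every child. Thus
$$\sqrt N\big(\hat Q-g(y)\big)\ge c_1p\,\sigma_p\bar Z^p-c_2i\,\sigma_i\bar Z^i+o_{\Pr}(1),$$
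uniformly over these states.

The decreasing events $\{\max_kZ_k^i<z\}$ and $\{\bar Z^i\le0\}$ each have probability at least $1/2$. The event $\{\bar Z^p>0\}$ is independent of both. By Harris's inequality, the probability of continuing is at least $1/8-o(1)$.

From the state in Step 3, the policy therefore continues with probability at least $1/10$. The next real state lies in $S_{2r}$ and has margin in $[0,1/(1+z)]$ with probability at least
$$\frac{\varphi(n_0+2)}{1+z}-o(1).$$
There the policy continues again with probability at least $1/10$. The normal hazard rate at $x\ge0$ is at most $x+1$. Hence this second decision leads to immediate failure with probability
$$h\ge\bar\Phi\Big(z+\frac1{1+z}\Big)\ge\frac{e^{-2}}{2K}.$$

**Step 5: The cost of this risk.** At the state of the second decision, $\ln\bar I-y_2\le(z+2)\varepsilon$. Since $\mu_i\ge0$, the batch ends under any policy by the time its standardized impurity increments first sum to more than $z+2$. This number of steps is almost surely finite, and its law does not depend on $N$.

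During those steps, the bounded reward $\tilde R$ in (1) moves from $g(y)$ by $o(1)$ in expected supremum. Moreover, $R=\tilde R$ without failure, and $R\le\tilde R-(F-B)$ at failure. Continuing is therefore worse than harvesting by at least $h(F-B)-o(1)$, even if all later decisions are optimal.

By the Bellman equation, regret is the expected sum of the nonnegative optimality gaps of the actions taken. Keeping only this decision gives
$$\liminf_{N\to\infty}\mathrm{Reg}\ge\frac q{100}\cdot\frac{\varphi(n_0+2)}{1+z}\cdot\frac{e^{-2}(F-B)}{2K}.$$
Finally, $1+z\le3\sqrt{\ln K}$. ∎

### Proof of Proposition 6

(i) We may assume $\bar T\ln A\le K$, since $D\le1$. At a nonterminal state, let $c_a$ be the cost of action $a$ and $\mathcal P_a$ its kernel. Let $\hat Y_a$ be its estimated cost-to-go, with mean $q_a$ and variance $v_a$. Let $\hat a$ be the selected action, and put
$$\hat W=\min_a\hat Y_a\in[0,1],\qquad u=\mathrm E\hat W,\qquad w=\mathrm E\hat W^2,\qquad\kappa=\mathrm E[q_{\hat a}-\hat Y_{\hat a}].$$
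Then $u=\mathrm E[c_{\hat a}+\mathcal P_{\hat a}u]-\kappa$. The cost of the policy satisfies the same recursion without $\kappa$. Hence $D=\mathrm E\sum_{t<\bar T}\kappa(x_t)$.

Hoeffding's inequality and a union bound give
$$w-u^2\le\mathrm E\max_a(\hat Y_a-q_a)^2\le\int_0^\infty\min\{1,2Ae^{-2Kx}\}\,dx\le\frac{2\ln A}K.$$
As in the proof of Proposition 2, $(\mathcal P_au)^2\ge u^2-2c_a$. Therefore
$$Kv_a\le\mathcal P_aw-w+2c_a+\frac{2\ln A}K.$$
Sum this along the real trajectory, with actions $a_t$. Since total cost is at most one,
$$K\,\mathrm E\sum_tv_{a_t}(x_t)\le2+\frac{2\bar T\ln A}K\le4.\tag{10}$$

Let $0<\theta\le K$. Applying $e^x\le1+x+x^2$, valid for $x\le1$, to each of the $K$ samples gives
$$\mathrm E\exp\{\theta(q_a-\hat Y_a)-\theta^2v_a\}\le1.$$
The same expression with $\hat a$ in place of $a$ has mean at most $A$. Jensen's inequality yields $\kappa\le(\ln A)/\theta+\theta\,\mathrm Ev_{\hat a}$. By (10),
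$$D\le\frac{\bar T\ln A}\theta+\frac{4\theta}K.$$
Taking $\theta=\frac12\sqrt{K\bar T\ln A}$ proves (i).

(ii) Let $n=\bar T-1$. At epoch zero, one may stop for a reward of $1/2+\delta$, with $\delta$ chosen below, or start a walk at zero. In each of the next $n$ epochs, each of the $A$ actions adds an $\mathcal N(0,1/n)$ increment. The final reward is $\Phi$ of the final position. The only cost is one minus the reward received.

Every policy that starts the walk has expected reward $1/2$. Hence
$$\mathrm{Reg}\ge\delta\Pr(\hat Q>1/2+\delta),\tag{11}$$
where $\hat Q$ averages $K$ independent tree values $\hat V\in[0,1]$ for the walk.

To bound $\mathrm E\hat V$ from below, descend the tree as follows. At each node, choose the action whose $K$ increments have the largest average, and then choose one of its children uniformly. If $S'$ is the final position, then $\mathrm E\hat V\ge\mathrm E\Phi(S')$.

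The mean of a normal sample is independent of its residuals. So $S'$ has the law of $S+\Delta$, where
$$S=\frac1{\sqrt n}\sum_{t=1}^n\Big(X_t+\frac{Z_{t,1}}{\sqrt K}\Big),\qquad\Delta=\frac1{\sqrt{nK}}\sum_{t=1}^n\Big(\max_aZ_{t,a}-Z_{t,1}\Big).$$
Here all $X_t\sim\mathcal N(0,1-1/K)$ and $Z_{t,a}\sim\mathcal N(0,1)$ are independent. Thus $S$ is standard normal and $\Delta\ge0$.

The expected maximum of $A$ independent standard normals is at least $\max\{\pi^{-1/2},c\sqrt{\ln A}\}$, and its variance is at most one. Writing $d=\mathrm E\Delta$, we obtain
$$d\ge c\sqrt{n\ln A/K},\qquad\mathrm E\Delta^2\le d^2+4/K\le14d^2.$$
The Paley–Zygmund inequality gives $\Pr(\Delta\ge d/2)\ge1/56$. Also $\Pr(|S|>3)<1/112$. Since $\Phi$ is increasing,
$$\mathrm E\hat Q-\tfrac12\ge\mathrm E[\Phi(S+\Delta)-\Phi(S)]\ge\frac{\varphi(4)}{112}\min\{d/2,1\}.$$

Define $2\delta$ to be the right side. Then $\delta\ge c\min\{1,\sqrt{\bar T\ln A/K}\}$, and in particular $K\delta^2\ge c$. Since $\operatorname{Var}\hat Q\le1/(4K)$, Cantelli's inequality gives
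$$\Pr(\hat Q>1/2+\delta)\ge\frac{\delta^2}{\delta^2+1/(4K)}\ge c.$$
Substituting in (11) proves (ii). ∎
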